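# How Long Target Networks Must Stay Frozen

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference methods are commonly stabilised by a target network, which is either frozen for $k$ steps or averaged over time. Fellows, Smith and Whiteson (2023) proved that a dimension-free period suffices when fitted policy evaluation is a norm contraction. We ask how far this guarantee extends. With linear features and small stepsizes, their hypothesis already makes TD stable without a target network, so we assume only that fitted evaluation converges. For $n$ features, stepsize $\alpha$ and smallest covariance eigenvalue $\lambda$, we show that the worst-case shortest stabilising period is $(n\log q+O(\log n))/\log\frac1{1-\alpha\lambda}$, for an explicit constant $q>1$. Polyak averaging needs a lag of $q^n/(\alpha\lambda)$ steps, up to a factor $O(n)$. Momentum cannot close this gap: on a single MDP, every linear time-invariant target rule diverges or converges at an exponentially small rate, whilst a frozen target reaches any fixed accuracy with polynomially many samples.

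## 1 Introduction

Deep reinforcement learning uses two kinds of target network. The first is frozen and overwritten every $k$ steps (Mnih et al., 2015). The second moves a fraction $\eta$ of the way towards the online parameters at each step (Lillicrap et al., 2016). The two are often treated as interchangeable, with $\eta\approx1/k$.

Fellows et al. (2023) formalise the first kind as *partially fitted policy evaluation* (PFPE), which tends to fitted policy evaluation (FPE) as $k\to\infty$. Their Theorem 4 gives a stabilising period that does not depend on the number of parameters, provided the Jacobian of FPE has norm below one. They also propose momentum and other target update rules as a route to faster methods.

We determine how far both ideas can be taken with linear function approximation. The norm condition turns out to exclude the problems on which TD diverges at small stepsizes. We therefore replace it with a bound on the spectral radius, which is the quantity that decides whether FPE converges. The shortest stabilising period is then linear in the number of features, and we find its exact leading constant.

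This follows from a more general trade-off. Suppose the target is refreshed every $k$ steps with an average of past iterates whose mean lag is $\tau$ periods. Up to a factor $O(n)$, worst-case stability requires
$$\big((1-\alpha\lambda)^{-k}-1\big)\,\tau\gtrsim q^n,$$
and this is sufficient for exponential averaging. The period enters exponentially and the averaging lag only linearly. We then use a normality theorem from complex analysis to bound the convergence rate of every linear target rule, whatever its order and the signs of its coefficients. To our knowledge, these are the first lower bounds on the stabilising period that grow with the dimension, and the first exponential separation between frozen and averaged targets.

## 2 Preliminaries

*Derivations are given in Appendix A and proofs in Appendix B.*

We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_j$ for the standard basis vectors.

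### 2.1 Linear Policy Evaluation

We evaluate a policy $\pi$ in a finite MDP with discount $\gamma\in(0,1)$, using $Q_\omega(s,a)=\phi(s,a)^\top\omega$ with $\omega\in\mathbb R^n$. A sample consists of $s\sim d$, an action $a\sim\mu(s)$, a reward $r$, a successor $s'$ and an action $a'\sim\pi(s')$. Samples are i.i.d. Let $\phi=\phi(s,a)$, $\phi'=\phi(s',a')$ and
$$\Phi=\mathbb E[\phi\phi^\top],\qquad \Psi=\mathbb E[\phi\phi'^\top],\qquad F=\gamma\Phi^{-1/2}\Psi\Phi^{-1/2}.$$
During period $l$, that is for $kl\le i<k(l+1)$, the target $\bar\omega_l$ is fixed and
$$\omega_{i+1}=\omega_i+\alpha\,\mathbb E\big[(r+\gamma\phi'^\top\bar\omega_l-\phi^\top\omega_i)\phi\big].\tag{1}$$
Section 5 treats the sampled version of this update. The Jacobian of FPE is $\gamma\Phi^{-1}\Psi$, which is similar to $F$.

### 2.2 The Problem Class

**Assumption 1 (Conditioning).** For constants $\lambda>0$ and $\kappa>1$, we have $\lambda I\preceq\Phi\preceq\kappa\lambda I$ and $0<\alpha\le1/(\kappa\lambda)$.

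**Assumption 2 (Distribution Shift).** For all $\omega$, $\;\gamma^2\,\mathbb E[(\phi'^\top\omega)^2]\le C^2\,\mathbb E[(\phi^\top\omega)^2]$.

**Assumption 3 (Convergence of FPE).** Every eigenvalue of $F$ has modulus at most $\rho$, where $0\le\rho<1$.

Assumption 2 implies $\|F\|\le C$ by the Cauchy–Schwarz inequality. Assumption 3 makes $I-F$ invertible, so there is a unique TD fixed point $\omega^\star$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $C$, $\rho$ and $\kappa$.

## 3 Target Update Rules

### 3.1 Frozen v Averaged Targets

**Definition 1 (Linear Target Rule).** A linear target rule with period $k$ sets
$$\bar\omega_l=\sum_{j=0}^m b_j\,\omega_{k(l-j)}+\sum_{j=1}^m c_j\,\bar\omega_{l-j},\tag{2}$$
where the coefficients are real, $\sum b_j+\sum c_j=1$ and $\sum b_j\ne0$. Iterates with negative index equal $\omega_0$. The transfer function of the rule is
$$W(z)=\frac{\sum_j b_jz^{-j}}{1-\sum_jc_jz^{-j}},\qquad W(1)=1.$$
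The rule is *averaging* if $W(z)=\sum_{j\ge0}m_jz^{-j}$ with $m_j\ge0$ and $\sum m_j=1$. Its *lag* is then $\tau=\sum_j(j+1)m_j$.

The coefficients sum to one so that $\omega^\star$ remains a fixed point. The *Polyak rule* $\bar\omega_l=(1-\eta)\bar\omega_{l-1}+\eta\,\omega_{kl}$, with $\eta\in(0,1]$, is averaging and has $\tau=1/\eta$. It gives PFPE when $\eta=1$, the usual soft update when $k=1$, and TD when both hold. The momentum rule of Fellows et al. has the form (2) once its coefficients are rescaled to sum to one. For $k=1$, the definition covers linear time-invariant filters of any finite order.

We measure performance by the rate per period,
$$R=\sup_{\omega_0}\ \limsup_{l\to\infty}\|\omega_{kl}-\omega^\star\|^{1/l}.$$
A method is *stable* if $R<1$ and *diverges* if $R>1$. Our bounds depend on the stepsize and period through the *fitting gain*
$$G=(1-\alpha\lambda)^{-k}-1.$$

### 3.2 Transfer Matrix Analysis

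Let $x_l=\Phi^{1/2}(\omega_{kl}-\omega^\star)$, $\bar x_l=\Phi^{1/2}(\bar\omega_l-\omega^\star)$ and $P=I-(I-\alpha\Phi)^k$. Then $k$ steps of (1) give
$$x_{l+1}=(I-P)x_l+PF\bar x_l.\tag{3}$$
The eigenvalues of the symmetric matrix $P$ lie in $[p_1,1]$, where $p_1=G/(1+G)$.

**Lemma 1.** *Under Assumptions 1 and 3, let*
$$\Xi(z)=(z-1)P^{-1}+I-W(z)F.$$
*Then $R$ is the largest modulus of a pole of $\Xi^{-1}$, or zero if there is none. This rate is attained for all $\omega_0$ outside a proper affine subspace.*

### 3.3 When No Target Network Is Needed

**Proposition 1.** *Let Assumption 1 hold. If $\|\gamma\Phi^{-1}\Psi\|<1$ or $\|F\|<1$, then PFPE is stable for every $k\ge1$.*

The first condition is Assumption 5 of Fellows et al. For linear features and these stepsizes, the period in their Theorem 4 can therefore be reduced to one without losing stability. The second condition holds whenever $C<1$. From now on we take $C>1$.

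## 4 Asymptotic Analysis

For $\sigma>\rho$ define
$$q(\sigma)=\frac{C^2-\rho\sigma}{C(\sigma-\rho)},\qquad q=q(1)=\frac{C^2-\rho}{C(1-\rho)}.$$
The numerator of $q(\sigma)$ exceeds its denominator by $(C-\sigma)(C+\rho)$, so $q(\sigma)>1$ for $\rho<\sigma\le1$.

### 4.1 A Sufficient Condition

**Theorem 1.** *Let Assumptions 1 to 3 hold and let $\rho<\sigma\le1$. If*
$$\frac G\eta>\frac{12\,C}{C-1}\,q(\sigma)^n,$$
*then the Polyak rule with period $k$ has $R<1-\eta(1-\sigma)/2$.*

Taking $\sigma=1$ shows that $G\tau$ of order $q^n$ suffices for stability.

### 4.2 A Hard MDP

Fix $n\ge7$ and let $\nu=\rho/C$. Put $\nu_j=\nu$ for $2\le j\le n-3$ and $\nu_{n-2}=\nu_{n-1}=0$. Define a linear map $U$ on $\mathbb R^n$ by $(Ux)_1=0$, $v_1=x_1$ and
$$\begin{pmatrix}(Ux)_j\\ v_j\end{pmatrix}=\begin{pmatrix}\nu_j&\sqrt{1-\nu_j^2}\\ \sqrt{1-\nu_j^2}&-\nu_j\end{pmatrix}\begin{pmatrix}x_j\\ v_{j-1}\end{pmatrix}\quad(2\le j\le n-1),\qquad (Ux)_n=v_{n-1}.\tag{4}$$
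When $\rho=0$, this is the shift $e_j\mapsto e_{j+1}$, $e_n\mapsto0$. Let
$$u=\frac{e_1-e_n}{\sqrt2},\qquad \Phi_\star=\kappa\lambda I-(\kappa-1)\lambda\,uu^\top,\qquad F_\star=CU.$$

The MDP $\mathcal M_n$ has states $1,\dots,n$, actions $0$ and $1$, and zero rewards. Both actions move $s$ to $s+1$ modulo $n$. The distribution $d$ is uniform, $\mu$ selects action $0$ and $\pi$ selects action $1$. The features are
$$\phi(s,0)=\sqrt n\,\Phi_\star^{1/2}e_s,\qquad \phi(s+1,1)=\gamma^{-1}\sqrt n\,\Phi_\star^{1/2}F_\star^\top e_s.$$
Appendix A.2 shows that $\Phi=\Phi_\star$, $F=F_\star$ and Assumptions 1 to 3 hold. The true value function is represented by $\omega^\star=0$. The MDP does not depend on $\alpha$, $k$ or the target rule. Its difficulty is measured by
$$\Lambda=(1-1/\kappa)\,C^3q^{\,n-4}.$$

**Theorem 2.** *On $\mathcal M_n$, for every $\alpha\le1/(\kappa\lambda)$ and $k\ge1$, every averaging rule with*
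$$1+G\tau<\frac{(1-\rho)\Lambda}{36\,n}$$
*diverges, with $R>1+\dfrac{1-\rho}{2n(\tau+1/G)}$.*

The mechanism is as follows. The matrix $F$ carries an error from the first coordinate to the last, amplifies it by about $q^n$, and then discards it. The slowest direction $u$ of the regression problem joins the last coordinate to the first, so any unfinished part of the fit feeds the amplified error back. With a frozen target, the unfinished part decays geometrically in $k$. With a moving target, it is proportional to the target's speed, which is of order $1/\tau$.

### 4.3 The Shortest Stabilising Period

**Corollary 1.** *Fix $\alpha\le1/(\kappa\lambda)$.*

*(a) Let $k^\star$ be the maximum, over problems satisfying Assumptions 1 to 3, of the shortest period at which PFPE is stable. Then*
$$k^\star=\frac{n\log q+O(\log n)}{\log\frac1{1-\alpha\lambda}}.$$

*(b) For large $n$, the soft update $(k=1)$ is stable on all such problems if $1/\eta\ge K_1q^n/(\alpha\lambda)$. It diverges on $\mathcal M_n$ if $1/\eta\le q^n/(K_1n\alpha\lambda)$. Here $K_1$ depends only on $C,\rho,\kappa$.*

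No dimension-free period therefore exists for any $C>1$. This remains true when $\rho=0$, so that FPE terminates in finitely many steps, and when $\kappa$ is arbitrarily close to one.

The trade-off also shows where the heuristic $\eta\approx1/k$ applies. If $\alpha\lambda k\ll1$ then $G\tau\approx\alpha\lambda k\tau$, and our bounds depend only on the total lag $k\tau$. Once $\alpha\lambda k\gg1$, freezing is exponentially more effective.

### 4.4 Momentum Cannot Replace Freezing

A rule with negative coefficients can extrapolate, so lag no longer describes it well. We bound its rate directly.

**Theorem 3.** *There is an absolute constant $K$ with the following property. On $\mathcal M_n$, if $\alpha\le1/(\kappa\lambda)$ and $1+G\le\Lambda/K$, then every linear target rule with period $k$ has*
$$R\ge1-KG/\Lambda.$$

The rule may have any order, may be unstable on its own, and may be tuned with full knowledge of $\mathcal M_n$.

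**Corollary 2.** *In the range of Theorem 3, the best value of $1-R$ that a linear target rule can guarantee under Assumptions 1 to 3 is $O(Gq^{-n})$. A Polyak rule guarantees $\Omega(Gq^{-n}/n)$.*

In this range, more elaborate linear rules can improve the worst-case rate by at most a factor $O(n)$.

## 5 Non-asymptotic Analysis

The separation persists when the expectation in (1) is replaced by a single sample. Each sample is independent of the current iterates and the update is affine, so $\mathbb E[\omega_i]$ obeys (1) and (2). Since $\mathbb E\|\omega_i-\omega^\star\|\ge\|\mathbb E[\omega_i]-\omega^\star\|$, Theorems 2 and 3 also bound the expected error of the sampled methods from below. Sampled PFPE, in contrast, solves $\mathcal M_n$ quickly.

**Theorem 4.** *Let $\alpha\le1/(n\kappa\lambda)$ and $\Gamma=2q\big(\tfrac{1+\rho}2\big)^n/(C-1)$. If*
$$k\ge\frac2{\alpha\lambda}\log\frac{4\sqrt\kappa\,(1+C)\Gamma}{1-\rho},$$
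*then single-sample PFPE on $\mathcal M_n$ satisfies*
$$\mathbb E\|\bar\omega_l-\omega^\star\|^2\le\kappa\,\Gamma^2\Big(\frac{3+\rho}4\Big)^{2l}\|\omega_0-\omega^\star\|^2.$$

With $\alpha=1/(n\kappa\lambda)$, a period of $O(n^2)$ reduces the error by a factor $\epsilon$ within $O(n^2(n+\log\frac1\epsilon))$ samples.

## 6 Related Work

**Sufficient Periods.** Fellows et al. (2023) is the closest earlier work. Lee and He (2019) analyse on-policy target methods, and Zhang et al. (2021) add projections and regularisation. Asadi et al. (2023) prove convergence at every period under a condition that, for linear features, is stronger than the first condition of Proposition 1. Che et al. (2024) give sufficient periods for over-parameterised models. Wu et al. (2025) describe PFPE as a preconditioned iteration, as we do in (3), and relate its convergence to that of TD and FPE. The role of the spectral radius in FPE is studied by Perdomo et al. (2023).

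**Choice of Update Rule.** Lee (2026) gives sufficient conditions for periodic and soft targets in linear Q-learning. Linear target filters are also studied in arXiv:2612.23064. Weissmann et al. (2026) and Wille et al. (2026) optimise periods for tabular sample complexity. Our contribution is to give matching worst-case lower and upper bounds for stability.

**Origins of the Techniques.** Amplification along a chain is the mechanism behind the statistical lower bound of Wang et al. (2021). The sensitivity of such a chain to a corner perturbation is classical (Trefethen and Embree, 2005), and (4) is a standard cascade of all-pass filters. Lemma 2 below uses a known Blaschke product argument (Pták and Young, 1980; Szehr and Zarouf, 2017). Proposition 1 is a standard Lyapunov calculation, and Theorem 4 uses the randomised Kaczmarz estimate of Strohmer and Vershynin (2009). In control theory, periodic controllers are known to outperform time-invariant ones (Khargonekar et al., 1985; Insperger, 2006), and omitted-value theorems have been used to prove limits on stabilisation (Blondel, 1994).

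## 7 A Numerical Example

The following figures come from evaluating Theorems 1 and 2; no simulation is involved. Take $n=30$, $C=\kappa=2$, $\rho=0$ and $\alpha\lambda=0.01$. Then $q=2$ and $\Lambda=2^{28}$. Theorem 2 gives divergence when $1+G\tau<2.48\times10^5$. Theorem 1 gives stability when $G/\eta>2.58\times10^{10}$.

| Target update | Expected update on $\mathcal M_{30}$ |
|---|---|
| Frozen, any $k\le1200$ | diverges |
| Frozen, any $k\ge2400$ | converges |
| Soft, any $\eta\ge10^{-7}$ | diverges |

## 8 Conclusions

On linear problems where FPE converges, the worst-case stabilising period is proportional to the number of features, with leading constant $\log q$. Averaging needs an exponentially longer lag, and no linear filter recovers the rate lost by shortening the period.

These are worst-case results, and the hard MDP amplifies errors strongly before removing them. They concern unregularised updates with a constant stepsize and period, and rules that read the online parameters only at the ends of periods. Some restriction of this kind is needed, since on $\mathcal M_n$ two expected steps of sizes $1/\lambda$ and $1/(\kappa\lambda)$ fit the target exactly. We leave open the remaining factor of $n$ and the effect of varying the period over time.

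## A Derivations

### A.1 The Transfer Matrix (Lemma 1)

Let $y_l=x_l-x_0$ and $\bar y_l=\bar x_l-x_0$. The coefficients in (2) sum to one, so these sequences obey (2) with zero past. If $Y(z)=\sum_{l\ge0}y_lz^{-l}$, the transform of $\bar y$ is therefore $WY$. By (3),
$$y_{l+1}=(I-P)y_l+PF\bar y_l-P(I-F)x_0,\qquad y_0=0.$$
Transforming and multiplying by $P^{-1}$ gives $\Xi Y=-\frac z{z-1}(I-F)x_0$. Hence, for large $|z|$,
$$\sum_{l\ge0}x_lz^{-l}=\frac z{z-1}\Big(I-\Xi(z)^{-1}(I-F)\Big)x_0.$$
Since $\Xi(1)=I-F$ is invertible, the singularity at $z=1$ is removable, and the matrix on the right has the same nonzero poles as $\Xi^{-1}$. Each pole survives multiplication by $x_0$ unless $x_0$ lies in a proper subspace. The lemma follows from the Cauchy–Hadamard formula. ∎

### A.2 Properties of $\mathcal M_n$

The $2\times2$ matrices in (4) are orthogonal, so $(Ux)_j^2+v_j^2=x_j^2+v_{j-1}^2$. Summing over $j$ gives $\|Ux\|^2=\sum_{j<n}x_j^2$, and so $\|F_\star\|\le C$. The matrix $U$ is lower triangular with diagonal $(0,\nu_2,\dots,\nu_{n-1},0)$, so the eigenvalues of $F_\star$ are $0$ and $\rho$.

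Averaging over the uniform state gives
$$\Phi=\Phi_\star,\qquad\gamma\Psi=\Phi_\star^{1/2}F_\star\Phi_\star^{1/2},\qquad\gamma^2\mathbb E[\phi'\phi'^\top]=\Phi_\star^{1/2}F_\star^\top F_\star\Phi_\star^{1/2}\preceq C^2\Phi.$$
The eigenvalues of $\Phi_\star$ are $\lambda$, along $u$, and $\kappa\lambda$. Thus $F=F_\star$ and Assumptions 1 to 3 hold.

Now let $w\in\mathbb C$ with $\nu w\ne1$, and solve $(I-wU)x=e_1$. We have $x_1=1$, and (4) gives
$$x_j=\frac{w\sqrt{1-\nu_j^2}}{1-\nu_jw}\,v_{j-1},\qquad v_j=\frac{w-\nu_j}{1-\nu_jw}\,v_{j-1}.$$
Therefore $x_n=wv_{n-1}=B(w)$, where
$$B(w)=w^3\Big(\frac{w-\nu}{1-\nu w}\Big)^{n-4},\qquad B(C/\sigma)=(C/\sigma)^3q(\sigma)^{n-4}.\tag{5}$$
The matrix $(I-wU)^{-1}$ is lower triangular, and its first and last diagonal entries equal one. Hence
$$u^\top(I-wU)^{-1}u=1-\tfrac12B(w).\tag{6}$$

### A.3 The Characteristic Equation of $\mathcal M_n$

Let $p_2=1-(1-\alpha\kappa\lambda)^k\ge p_1$ and $\beta=1/p_1-1/p_2$, so that $P^{-1}=p_2^{-1}I+\beta uu^\top$. Two applications of Bernoulli's inequality give $1-p_2\le(1+G)^{-\kappa}\le1/(1+\kappa G)$. Thus $1/p_2\le1+1/(\kappa G)$. As $1/p_1=1+1/G$,
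$$\beta\ge(1-1/\kappa)/G.\tag{7}$$
Define the rational functions
$$A_i(z)=1+\frac{z-1}{p_i}\quad(i=1,2),\qquad w(z)=\frac{C\,W(z)}{A_2(z)},\qquad h(z)=\frac{\beta(z-1)}{2A_1(z)}\,B(w(z)).$$
Then $\Xi=A_2(I-wU)+\beta(z-1)uu^\top$ and $A_1=A_2+\beta(z-1)$. The matrix determinant lemma and (6) give
$$\det\Xi=A_2^{\,n-1}A_1\det(I-wU)\,(1-h).$$

Suppose $\operatorname{Re}z>1-p_1$ and $h(z)=1$. Then $A_1(z)$ and $A_2(z)$ are nonzero, and $z\ne1$ because $h(1)=0$. It follows that $B(w(z))$ is finite. Since $B(\infty)=\infty$, both $w(z)$ and $W(z)$ are finite. So $\Xi(z)$ is a finite singular matrix and $\Xi^{-1}$ has a pole at $z$. By Lemma 1,
$$\operatorname{Re}z>1-p_1\ \text{ and }\ h(z)=1\quad\Longrightarrow\quad R\ge|z|.\tag{8}$$

## B Proofs

We use two classical theorems.

**Von Neumann's inequality** (von Neumann, 1951). *If $\|F\|\le C$ and $f$ is analytic on a neighbourhood of $\{|\zeta|\le C\}$, then $\|f(F)\|\le\max_{|\zeta|=C}|f(\zeta)|$.*

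**The Bloch–Valiron criterion** (see Bergweiler, 2006). *Let $a_1,a_2,a_3$ be distinct points of the Riemann sphere, and let $N_1,N_2,N_3$ be positive integers with $\sum1/N_j<1$. The meromorphic functions on the unit disc whose $a_j$-points all have multiplicity at least $N_j$, for $j=1,2,3$, form a normal family.*

We also use the elementary bound $\big(\frac{n+1}{n-1}\big)^n\le9$ for $n\ge2$.

### B.1 Sufficient Conditions

**Proof of Proposition 1.** Let $J$ be whichever of $\gamma\Phi^{-1}\Psi$ and $F$ has norm below one. As $P$ commutes with $\Phi^{1/2}$, the error map of PFPE is similar to $M=I-P(I-J)$. Let $x\ne0$ and $y=(I-J)x$. Since $0\prec P\preceq I$,
$$(Mx)^\top P^{-1}Mx-x^\top P^{-1}x=-2x^\top y+y^\top Py\le\|x-y\|^2-\|x\|^2=\|Jx\|^2-\|x\|^2<0.$$
Hence $M$ is a strict contraction in the norm defined by $P^{-1}$. ∎

**Lemma 2.** *Under Assumptions 2 and 3, for $\rho<\sigma\le1$ and $|\xi|=\sigma$,*
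$$\|(\xi I-F)^{-1}\|\le\Gamma(\sigma):=\frac{2q(\sigma)^n}{C-1}.$$

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $F$ and let
$$\Theta(\zeta)=\prod_{j=1}^n\frac{C(\zeta-\zeta_j)}{C^2-\bar\zeta_j\zeta}.$$
Then $|\Theta|=1$ on $|\zeta|=C$, and $\Theta(F)=0$ by the Cayley–Hamilton theorem. For $|b|\le|a|<1$ we have
$$\Big|\frac{a-b}{1-\bar ba}\Big|\ge\frac{|a|-|b|}{1-|a||b|},$$
and the right side decreases in $|b|$. Taking $a=\xi/C$ and $b=\zeta_j/C$ gives $|\Theta(\xi)|\ge q(\sigma)^{-n}$.

The function $f(\zeta)=\big(1-\Theta(\zeta)/\Theta(\xi)\big)/(\xi-\zeta)$ is analytic near $\{|\zeta|\le C\}$ and satisfies $(\xi I-F)f(F)=I$. On $|\zeta|=C$ it is bounded by $(1+q(\sigma)^n)/(C-\sigma)\le\Gamma(\sigma)$. Von Neumann's inequality completes the proof. ∎

**Proof of Theorem 1.** Let $|z|\ge1-\eta(1-\sigma)/2$ and $\xi=(z-1+\eta)/\eta$. Then $|\xi|\ge(|z|-1+\eta)/\eta\ge\sigma$, and $W(z)=z/\xi$ is finite. By Lemma 1 it suffices to show that $\Xi(z)$ is invertible. The hypothesis reads $G/\eta>6C\,\Gamma(\sigma)$.

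*Case 1: $|W(z)|\le1/(3C)$.* The hypothesis gives $G>12\eta$, so $p_1\ge12\eta/13$. For each eigenvalue $p$ of $P$,
$$\Big|1+\frac{z-1}p\Big|\ge\frac{|z|-(1-p)}p\ge1-\frac\eta{2p_1}\ge\frac{11}{24}.$$
The normal matrix $(z-1)P^{-1}+I$ therefore has smallest singular value at least $11/24$. As $\|WF\|\le1/3$, the matrix $\Xi(z)$ is invertible.

*Case 2: $|W(z)|>1/(3C)$.* Let $D=P^{-1}-I$, so that $\|D\|\le1/G$. Using $z=W\xi$ and $z-1=\eta(\xi-1)$,
$$\Xi(z)=\Big[WI+\eta D(\xi-1)(\xi I-F)^{-1}\Big](\xi I-F).$$
The last factor is invertible because $|\xi|>\rho$. The function $(\xi-1)(\xi I-F)^{-1}$ is analytic on $|\xi|\ge\sigma$, including at infinity. By Lemma 2 and the maximum principle, its norm there is at most $2\Gamma(\sigma)$. The second term in the bracket thus has norm at most $2\eta\Gamma(\sigma)/G<1/(3C)<|W|$, so the bracket is invertible. ∎

### B.2 Divergence of Averaging Rules

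**Proof of Theorem 2.** For real $z\ge1$, Jensen's inequality gives $z^{-(\tau-1)}\le W(z)\le1$. Also $1\le A_2(z)\le A_1(z)$. Hence $0<w(z)\le C$ and $\nu w(z)\le\rho<1$, so $h$ is continuous on $[1,\infty)$. As $z\to\infty$, the ratio $(z-1)/A_1(z)$ stays bounded and $w(z)\to0$, so $h(z)\to0$.

Put
$$\theta=\frac{1-\rho}n,\qquad\delta=\frac{\log(1+\theta)}{\tau+1/G}\ge\frac\theta{2(\tau+1/G)},\qquad z_0=1+\delta.$$
Since $1/p_1=1+1/G$,
$$z_0^{\tau-1}A_1(z_0)\le\exp\big(\delta(\tau-1+1/p_1)\big)=1+\theta.$$
Therefore $A_1(z_0)\le1+1/n$ and $w(z_0)\ge C/(1+\theta)$. Moreover $\rho\theta\le(C^2-\rho)/n$, which gives
$$q(1+\theta)=\frac{C^2-\rho-\rho\theta}{C(1-\rho)(1+1/n)}\ge q\,\frac{1-1/n}{1+1/n}>0.$$
The map $w\mapsto(w-\nu)/(1-\nu w)$ is increasing on $(0,C]$, so (5) yields
$$\frac{B(w(z_0))}{A_1(z_0)}\ge C^3q^{\,n-4}\,\frac{(1-1/n)^{n-4}}{(1+1/n)^n}\ge\frac{C^3q^{\,n-4}}9.$$
Combining this with (7),
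$$h(z_0)\ge\frac{\beta\delta\,C^3q^{\,n-4}}{18}\ge\frac{(1-\rho)\Lambda}{36\,n\,(1+G\tau)}>1.$$
By the intermediate value theorem, $h(z)=1$ for some $z>z_0$. Now (8) gives $R>1+\delta$. ∎

**Proof of Corollary 1.** (a) For PFPE we have $\tau=1$ and $1+G=(1-\alpha\lambda)^{-k}$. By Theorem 2, every period with $k\log\frac1{1-\alpha\lambda}\le n\log q-\log n-O(1)$ diverges on $\mathcal M_n$. By Theorem 1 with $\sigma=\eta=1$, every period with $k\log\frac1{1-\alpha\lambda}\ge n\log q+O(1)$ is stable on every problem. Rounding $k$ up to an integer adds at most $\log\frac\kappa{\kappa-1}=O(1)$ to the left side.

(b) For $k=1$ we have $\alpha\lambda\le G\le\alpha\lambda\kappa/(\kappa-1)$. Apply Theorem 1 with $\sigma=1$ and Theorem 2 with $\tau=1/\eta$. ∎

### B.3 Arbitrary Linear Rules

**Lemma 3.** *There is an absolute constant $K_0$ with the following property. Let $f$ be meromorphic on $|z-1|<\delta$, with $f(1)=0$ and $f\ne1$ everywhere. Suppose that all poles of $f$, and all its zeros other than $z=1$, have multiplicity at least three. Then $\delta|f'(1)|\le K_0$.*

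*Proof.* Let $g(t)=f(1+\delta t^3)$ on the unit disc. All zeros and poles of $g$, including the zero at $t=0$, have multiplicity at least three. As $g$ omits $1$, its $1$-points vacuously have multiplicity at least four. Since $\frac13+\frac13+\frac14<1$, the Bloch–Valiron criterion shows that all such $g$ form a normal family.

A normal family is equicontinuous in the spherical metric. Every such $g$ vanishes at $0$, so there is an absolute $t_0\in(0,1)$ with $|g|\le1$ on $|t|\le t_0$. Cauchy's estimate for the coefficient of $t^3$ gives $\delta|f'(1)|\le t_0^{-3}=:K_0$. ∎

**Proof of Theorem 3.** Let $K=3K_0$ and $\delta=KG/\Lambda$. The hypothesis $1+G\le\Lambda/K$ says that $\delta\le p_1$. On the disc $|z-1|<\delta$, the factor $\beta(z-1)/(2A_1(z))$ is therefore analytic and vanishes only at $z=1$.

As $n\ge7$, every zero and pole of $B$ on the Riemann sphere has multiplicity at least three. The same is true of $B(w(z))$, whatever the rational function $W$. At $z=1$ this composition equals $B(C)=C^3q^{\,n-4}$, which is finite and nonzero. So $h$ meets every condition of Lemma 3, except possibly that it omits $1$. But by (7),
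$$\delta\,h'(1)=\frac{KG}\Lambda\cdot\frac{\beta\,C^3q^{\,n-4}}2\ge\frac K2>K_0.$$
Hence $h(z)=1$ for some $z$ with $|z-1|<\delta$. By (8), $R\ge|z|>1-\delta$. ∎

**Proof of Corollary 2.** The upper bound is Theorem 3. For the lower bound take $\sigma=1-(1-\rho)/n$. Then $\sigma-\rho=(1-\rho)(1-1/n)$ and $C^2-\rho\sigma\le(C^2-\rho)(1+1/n)$, so $q(\sigma)^n\le9q^n$. Theorem 1 therefore applies with
$$\eta=\min\Big\{1,\frac{(C-1)G}{109\,C\,q^n}\Big\}$$
and gives $1-R>\eta(1-\rho)/(2n)$. Since $G=O(q^n)$ in this range, $\eta=\Omega(Gq^{-n})$. ∎

### B.4 Sampled Updates

**Proof of Theorem 4.** Condition on $\bar\omega_l$ and let $\omega^+=\Phi^{-1/2}Fx_l$. For every state $s$,
$$\phi(s,0)^\top\omega^+=\sqrt n\,e_s^\top Fx_l=\gamma\,\phi(s+1,1)^\top\bar\omega_l.$$
So $\omega^+$ fits every sample exactly, and a sampled step maps $\Delta=\omega_i-\omega^+$ to $(I-\alpha\phi\phi^\top)\Delta$. Since $\alpha\|\phi(s,0)\|^2\le\alpha n\kappa\lambda\le1$,
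$$\mathbb E\|(I-\alpha\phi\phi^\top)\Delta\|^2\le\|\Delta\|^2-\alpha\,\Delta^\top\Phi\Delta\le(1-\alpha\lambda)\|\Delta\|^2.$$
At the start of the period, $\Phi^{1/2}\Delta=(I-F)x_l$. After $k$ steps we therefore have
$$\mathbb E\|x_{l+1}-Fx_l\|^2\le\varepsilon^2\,\mathbb E\|x_l\|^2,\qquad\varepsilon=\sqrt\kappa\,(1+C)(1-\alpha\lambda)^{k/2}.$$
The choice of $k$ ensures $\Gamma\varepsilon\le(1-\rho)/4$.

Let $\sigma=(1+\rho)/2$. Cauchy's integral formula on $|\xi|=\sigma$ and Lemma 2 give $\|F^j\|\le\Gamma\sigma^j$. Write $E_l=(\mathbb E\|x_l\|^2)^{1/2}$. Unrolling the recursion and applying Minkowski's inequality,
$$E_l\le\Gamma\sigma^lE_0+\Gamma\varepsilon\sum_{j<l}\sigma^{l-1-j}E_j.$$
By induction, $E_l\le\Gamma(\sigma+\Gamma\varepsilon)^lE_0\le\Gamma\big(\frac{3+\rho}4\big)^lE_0$. Squaring and converting from $x_l$ back to $\bar\omega_l-\omega^\star$ costs a factor $\kappa$, which gives the stated bound. ∎
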